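# The Quasicentral Path without Feasibility Tests: The Gap Bounds the Residuals on Solvable Monotone Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quasicentral path omits the dual equations from the conditions that a primal-dual method monitors. We ask whether the primal equations can be omitted too, and show that they can. Consider a solvable linear program, convex quadratic program, or monotone linear complementarity problem. Take any damped Newton iteration with nonnegative complementarity targets, a common primal and dual steplength, and a fixed fraction-to-the-boundary parameter below one. Without any centrality or descent condition, the residuals are at most $Cg(1+\ln^+(1/g))$, where $g=x^Tz$ and $C$ depends only on the problem, the starting point, and that parameter. The logarithm disappears if the solution is unique or the centering parameters are bounded away from zero. As a consequence, the quasicentral path algorithm converges on these problems with no boundedness assumption, no normalization of the start, and no residual in its merit function or neighborhoods. A $2\times2$ example shows that the conclusion fails in semidefinite programming.

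**Keywords:** Interior-point methods, quasicentral path, infeasible starting point, monotone complementarity, Newton's method.

## 1 Introduction

An infeasible-interior-point method must drive the primal residual, the dual residual, and the gap $x^Tz$ to zero. Its convergence theory has to exclude iterates that become complementary while they are still infeasible. The usual remedy is a steplength restriction that keeps the residuals below a multiple of the gap. Versions of this safeguard appear in Kojima, Megiddo, and Mizuno [9], Zhang [17], Mizuno, Kojima, and Todd [11], El-Bakry, Tapia, Tsuchiya, and Zhang [4], and Wright [15, Ch. 6]. Mizuno, Todd, and Ye [12] and Haeser, Hinder, and Ye [6] take the relative rates of the residuals and the gap as hypotheses, and derive properties of the limit points. In the homogeneous method [16], the two are tied by an identity of the enlarged problem.

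Argáez, Méndez, and Velázquez [1], building on Argáez and Tapia [2], observed that one residual need not be watched. A common steplength multiplies both residuals by the same factor. If the dual residual starts below the primal one, it therefore suffices to approach the *quasicentral path* $\{Ax=b,\ XZe=\mu e\}$. They prove convergence under this normalization, assuming that the iterates are bounded.

The normalization excludes every start that is primal feasible but dual infeasible, including all such points of the quasicentral path itself. From these starts, the merit function and the neighborhoods of [1] carry no information about infeasibility. This suggests our question: *if only the products $x_iz_i$ are monitored, are the iterates still led to a solution?*

We prove that they are, for a reason that does not involve the merit function. Suppose that the problem is a solvable monotone linear complementarity problem, a class that contains linear and convex quadratic programming. Suppose that the Newton steps have nonnegative targets, use one steplength for all variables, and cover at most a fixed fraction $\tau<1$ of the distance to the boundary. If $\theta_k$ is the factor by which the residuals have been reduced and $g_k$ is the gap, then

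$$\theta_k\le C\,g_k\bigl(1+\ln^+(1/g_k)\bigr),\qquad \ln^+ s=\max\{0,\ln s\}.$$

One constant $C$ serves all such sequences from a given start. The iterates may be arbitrarily badly centered, and they need not make progress. If the solution is unique, or the centering parameters are bounded away from zero, then $\theta_k\le Cg_k$. In these two cases the classical safeguard holds, with some constant, without being imposed. We know of no earlier result of this kind.

The proof uses standard tools: the size estimate of infeasible methods [8, 15, 17], the piecewise linear structure of parametric complementarity problems [3], and error bounds [7, 10]. The new ingredient is a comparison of each step with the solutions of the perturbed problems at which the iteration might stall. Our constants are not explicit, and we make no claim of polynomial complexity.

### 1.1 Outline

Section 2 defines the problems and the admissible iterations, and Section 3 states the algorithm. Section 4 contains the basic inequalities. Section 5 bounds the gap from below, first for large residuals and then for small ones. The main theorems are in Section 6. Section 7 gives examples that delimit them, and Section 8 concludes.

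## 2 Problem Formulation

Our model is the linear program

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0,$$

where $A$ has full row rank. The dual constraints are $A^Ty+z=c$, $z\ge0$, and the residuals are $e_p=b-Ax$ and $e_d=c-A^Ty-z$. We write $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$, and $e=(1,\dots,1)^T$.

As in [1], we eliminate $y$. For $v=(x,z)$ and $v'=(x',z')$ in $\mathbb R^{2n}$, put

$$\langle v,v'\rangle=x^Tz'+x'^Tz,\qquad g(v)=x^Tz=\tfrac12\langle v,v\rangle .$$

This form is nonnegative on nonnegative vectors. Let $\mathcal M\subset\mathbb R^{2n}$ be an $n$-dimensional subspace on which $\langle u,u\rangle\ge0$, and let $\mathcal A$ be a translate of $\mathcal M$. The problem is to find a point of

$$\mathcal S=\{v\in\mathcal A:\ v\ge0,\ g(v)=0\}. \tag{1}$$

The choice $\mathcal A=\{Ax=b,\ Qx+c-z\in\mathcal R(A^T)\}$, with $Q$ positive semidefinite, gives convex quadratic programming, and $Q=0$ gives linear programming. The choice $\mathcal A=\{z=Mx+q\}$, with $M+M^T$ positive semidefinite, gives the monotone linear complementarity problem.

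We use two published facts.

* **(F1)** If $\mathcal A$ contains a nonnegative point, then $\mathcal S\ne\emptyset$. This is [3, Thm. 3.1.2], combined with the reduction of (1) to standard form in [5].
* **(F2)** If $\mathcal P=\{v\ge0: Bv=f\}$ is nonempty, there is a constant $C$ with $\operatorname{dist}(v,\mathcal P)\le C\|Bv-f\|$ for all $v\ge0$ [7].

Let $\mathcal M_0=\{u\in\mathcal M:\langle u,u\rangle=0\}$. Because the form is positive semidefinite on $\mathcal M$, this is a subspace, and for some $C$,

$$\langle u_0,u\rangle=0,\qquad \operatorname{dist}(u,\mathcal M_0)\le C\langle u,u\rangle^{1/2}\qquad(u_0\in\mathcal M_0,\ u\in\mathcal M). \tag{2}$$

In linear programming $\mathcal M_0=\mathcal M$. For $p\in\mathcal S$ and $v\in\mathcal A$ we have $g(v)=\langle v,p\rangle+\frac12\langle v-p,v-p\rangle$. This gives the familiar description

$$\mathcal S=\{v\ge0:\ v-p\in\mathcal M_0,\ \langle v,p\rangle=0\}. \tag{3}$$

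The Newton direction at $v>0$ with *target* $t\in\mathbb R^n$ is the solution of

$$v+\Delta v\in\mathcal A,\qquad Z\Delta x+X\Delta z=t-XZe. \tag{4}$$

It exists, is unique, and is continuous in $(v,t)$. Indeed, the system is square, and a solution $u=(u_x,u_z)\in\mathcal M$ of its homogeneous version has $0\le u_x^Tu_z=-u_x^TX^{-1}Zu_x$, so $u=0$. The usual target is $t=\mu e$.

**Definition 2.1.** *Fix $v^0>0$ and $\tau\in(0,1)$. A sequence $v^{k+1}=v^k+\alpha_k\Delta v^k$ is admissible if, for every $k$, the direction solves (4) with a target $t^k\ge0$, and*

$$0<\alpha_k\le1,\qquad v^{k+1}\ge(1-\tau)v^k. \tag{5}$$

*Its gaps, residual factors, and centering parameters are*

$$g_k=g(v^k),\qquad \theta_k=\prod_{j<k}(1-\alpha_j),\qquad \sigma_k=e^Tt^k/g_k .$$

Put $\mathcal A_\theta=\theta v^0+(1-\theta)\bar v+\mathcal M$, where $\bar v$ is any point of $\mathcal A$. Let $\mathcal S_\theta$ be the solution set of (1) with $\mathcal A_\theta$ in place of $\mathcal A$. An affine combination of points of the spaces $\mathcal A_{\theta}$ lies in the space indexed by the same combination of the parameters. In particular, $v^k\in\mathcal A_{\theta_k}$. In linear programming this says that $e_p^k=\theta_ke_p^0$ and $e_d^k=\theta_ke_d^0$, which is the observation behind [1, Property 2.2].

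## 3 A Path-Following Algorithm

Let $r$ be any affine map on $\mathbb R^{2n}$ that vanishes on $\mathcal A$. For $\mu>0$ and $v>0$, define

$$\Phi_\mu(v)=\tfrac12\|r(v)\|^2+\sum_{i=1}^n\bigl(x_iz_i-\mu\ln(x_iz_i)\bigr),$$

$$\delta_\mu(v)=\|r(v)\|^2+\sum_{i=1}^n\frac{(x_iz_i-\mu)^2}{x_iz_i}.$$

With $r(v)=Ax-b$, these are the merit function and the weighted proximity measure of [1]. The choice $r\equiv0$ is also allowed. As in [1, Property 4.3], differentiating along (4) with $t=\mu e$ gives

$$\nabla\Phi_\mu(v)^T\Delta v=-\delta_\mu(v). \tag{6}$$

**Algorithm 1**

**Step 1.** Choose any $v=v^0>0$, any $\mu>0$, and $\tau,\gamma,\zeta\in(0,1)$.

**Step 2.** If $\delta_\mu(v)\le\gamma\mu$, record $v$ as an outer iterate, replace $\mu$ by any number in $(0,\zeta\mu]$, and repeat Step 2.

**Step 3.** Solve (4) with $t=\mu e$.

**Step 4.** Let $\tilde\alpha$ be the largest number in $(0,1]$ with $v+\tilde\alpha\Delta v\ge(1-\tau)v$.

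**Step 5.** Let $\alpha$ be the first of $\tilde\alpha,\tilde\alpha/2,\dots$ such that
$$\Phi_\mu(v+\alpha\Delta v)\le\Phi_\mu(v)-10^{-4}\alpha\,\delta_\mu(v).$$
Replace $v$ by $v+\alpha\Delta v$ and go to Step 2.

**Remark 3.1.** This is the scheme of [1] with the stopping test deactivated and the rule for reducing $\mu$ left open. We do not require $\|e_d^0\|\le\|e_p^0\|$. When $r\equiv0$, the residuals occur only in the linear system (4).

**Remark 3.2.** Step 2 cannot repeat forever at one point, since $\delta_\mu(v)\to\|r(v)\|^2+g(v)>0$ as $\mu\to0$. By (6), the search in Step 5 is finite. The iterates thus form an admissible sequence. The steps taken with one value of $\mu$ are called an *inner loop*.

## 4 Global Properties of Admissible Steps

In Sections 4 and 5 we assume that $\mathcal S\neq\emptyset$. All constants depend only on $\mathcal A$, $v^0$, and $\tau$, unless an argument is displayed. For a single step we drop the index $k$ and mark the new quantities by $+$. Put $\kappa=(1-\tau)^2$.

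**Property 4.1.** *Every admissible step satisfies*

$$x_iz_i^++x_i^+z_i=(2-\alpha)x_iz_i+\alpha t_i\qquad(i=1,\dots,n), \tag{7}$$

$$g^+\ge\kappa g,\qquad g^+\ge(1-\tau^2-\alpha)g. \tag{8}$$

*Suppose also that $a\le\theta^+<\theta$ and $p\in\mathcal S_a$. Put $\epsilon=(\theta-\theta^+)/(\theta-a)$, $h=\langle v,p\rangle$, and $h^+=\langle v^+,p\rangle$. Then $h^+\ge(1-\tau)h$, and*

$$g^+\ge(1-\epsilon)(1+\epsilon-\alpha+\alpha\sigma)\,g+\epsilon\bigl(h^+-(1-\epsilon)h\bigr). \tag{9}$$

*Proof.* Equation (7) restates (4). The bounds $g^+\ge\kappa g$ and $h^+\ge(1-\tau)h$ follow from (5).

The numbers $x_i^+/x_i$ and $z_i^+/z_i$ are at least $1-\tau$, and by (7) their sum is at least $2-\alpha$. Their product is therefore at least $(1-\tau)(1+\tau-\alpha)\ge1-\tau^2-\alpha$. This proves (8).

Since $\theta^+=(1-\epsilon)\theta+\epsilon a$, the vector $u=v^+-(1-\epsilon)v-\epsilon p$ belongs to $\mathcal M$. Hence

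$$0\le\tfrac12\langle u,u\rangle=g^++(1-\epsilon)^2g-(1-\epsilon)\langle v,v^+\rangle-\epsilon h^++\epsilon(1-\epsilon)h .$$

Summing (7) gives $\langle v,v^+\rangle=(2-\alpha+\alpha\sigma)g$, and (9) follows. □

The next property combines the standard size estimate [8, 17] with an error bound of the type in [10].

**Property 4.2.** *Fix $p\in\mathcal S$. There are constants $K,\lambda,C$ such that every nonnegative $v\in\mathcal A_\theta$, $0\le\theta\le1$, satisfies*

$$\theta\langle v,v^0\rangle\le g+K\theta,\qquad \langle v,p\rangle\le\lambda(g+K\theta), \tag{10}$$

$$\operatorname{dist}(v,\mathcal S)\le C\bigl(g+\theta+\sqrt{g+\theta}\,\bigr). \tag{11}$$

*In linear programming the square root can be omitted.*

*Proof.* The vector $u=v-\theta v^0-(1-\theta)p$ lies in $\mathcal M$. Expanding $\langle u,u\rangle$ gives

$$\theta\langle v,v^0\rangle+(1-\theta)\langle v,p\rangle+\tfrac12\langle u,u\rangle=g+\theta^2g_0+\theta(1-\theta)\langle v^0,p\rangle\le g+K\theta,$$

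where $K=g_0+\langle v^0,p\rangle$. The three terms on the left are nonnegative. Choosing $\lambda\ge1$ with $p\le\lambda v^0$ gives (10). Since $v-p=u+\theta(v^0-p)$, the bound (11) follows from (2), (3), and (F2). When $\mathcal M_0=\mathcal M$, the vector $u$ contributes nothing. □

**Property 4.3.** *For each $a\in[0,1)$ there are $\ell\in(0,1-a]$, $p\in\mathcal S_a$, and $p'\in\mathcal S_{a+\ell}$ with $\langle p,p'\rangle=0$. If $0\le s\le\ell$ and $v\in\mathcal A_{a+s}$ is nonnegative, then $u=v-(1-s/\ell)p-(s/\ell)p'$ lies in $\mathcal M$, and*

$$g(v)=(1-s/\ell)\langle v,p\rangle+(s/\ell)\langle v,p'\rangle+\tfrac12\langle u,u\rangle, \tag{12}$$

*where all three terms are nonnegative.*

*Proof.* For $0\le\theta\le1$, the space $\mathcal A_\theta$ contains a convex combination of $v^0$ and a point of $\mathcal S$. So $\mathcal S_\theta\ne\emptyset$ by (F1).

For $B\subseteq\{1,\dots,n\}$, consider the set of $\theta\in[0,1]$ for which $\mathcal A_\theta$ contains a nonnegative point with $z_i=0$ on $B$ and $x_i=0$ off $B$. It is the projection of a polyhedron, so it is a closed interval, possibly empty. These finitely many intervals cover $[0,1]$, and therefore one of them contains some $[a,a+\ell]$. Choose $p$ and $p'$ with the corresponding pattern $B$. Expanding $\langle u,u\rangle$ gives (12). □

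**Property 4.4.** *For each $a\in(0,1]$ there is a constant $L(a)$ with the following property. Let $0<\xi\le1$, and let an admissible sequence and indices $j\le k$ satisfy*

$$g_j\ge\xi,\qquad\theta_k\ge a,\qquad L(a)(\theta_j-\theta_k)\le\kappa\xi/2 .$$

*Then $g_k\ge\kappa\xi/2$.*

*Proof.* Consider a step with $g\le1$ and $\theta\ge a$. Apply (9) with a point of $\mathcal S=\mathcal S_0$, for which $\epsilon=\alpha$. With (10) we get

$$g^+\ge(1-\alpha)g-\alpha h\ge g-\alpha(1+\lambda+\lambda K)\ge g-L(a)(\theta-\theta^+),$$

where $L(a)=(1+\lambda+\lambda K)/a$.

Let $i$ be the last index in $[j,k]$ with $g_i\ge\xi$. If $i=k$, we are done. Otherwise $g_{i+1}\ge\kappa\xi$ by (8), and the displayed inequality applies to all the remaining steps. Thus $g_k\ge\kappa\xi-L(a)(\theta_j-\theta_k)\ge\kappa\xi/2$. □

## 5 Lower Bounds for the Gap

**Definition 5.1.** *For $0<a\le1$, let $\Gamma(a)$ be the infimum of $g_k$ over all admissible sequences and all indices $k$ with $\theta_k\ge a$.*

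The function $\Gamma$ is nondecreasing. By (8), the first iterate with $\theta_k<a$ has gap at least $\kappa\Gamma(a)$.

Suppose that an iteration were to stall at the residual level $a>0$ with vanishing gap. By Property 4.4, the gap would have to be of order at most $\theta-a$. We now show that (5) keeps it above a multiple of $(\theta-a)^q$ with $q<1$.

**Property 5.2.** *$\Gamma(a)>0$ for every $a\in(0,1]$.*

*Proof.* Let $a$ be the infimum of the levels at which $\Gamma$ is positive. Property 4.4 with $j=0$ shows that $a<1$. Suppose that $a>0$, and take $\ell$ and $p$ from Property 4.3. Put $q=(1+\tau)/2$. Choose $s_0\in(0,\ell)$ so small that

$$\omega\tau+s_0/a\le q,\qquad\text{where }\omega=(1-s_0/\ell)^{-1}.$$

Consider a step with $a\le\theta^+<\theta\le a+s_0$, and use the notation of Property 4.1. By (12), $h\le\omega g$. Also $\alpha=\epsilon(\theta-a)/\theta\le\epsilon s_0/a$.

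If $\epsilon\le\tau$, then (9) and $h^+\ge(1-\tau)h$ give

$$g^+\ge(1-\epsilon^2-\alpha)g-\epsilon(\tau-\epsilon)\omega g\ge(1-\alpha-\omega\tau\epsilon)g .$$

If $\epsilon>\tau$, the same bound follows from (8). In both cases,

$$g^+\ge(1-q\epsilon)g\ge(1-\epsilon)^qg=\Bigl(\frac{\theta^+-a}{\theta-a}\Bigr)^qg .$$

Multiply these inequalities, starting from the first iterate with $\theta_k<a+s_0$. We obtain

$$\Gamma(a+s)\ge c_1s^q\quad(0<s\le s_0),\qquad c_1=\kappa\,\Gamma(a+s_0)\,s_0^{-q}>0 .$$

Since $q<1$, we can choose a positive $s\le\min\{s_0,a/2\}$ so small that $\xi=\kappa c_1s^q$ satisfies $\xi\le1$ and $2sL(a/2)\le\kappa\xi/2$. In any admissible sequence, the first iterate with $\theta_j<a+s$ has $g_j\ge\xi$. By Property 4.4, all iterates with $a-s\le\theta_k<a+s$ then have $g_k\ge\kappa\xi/2$. Hence $\Gamma(a-s)>0$, which contradicts the choice of $a$. □

For small residuals we study the ratio $G=g/\theta$. The idea is to sum (7) only over the indices that stay active in the limit. This almost eliminates the last term of (9).

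**Property 5.3.** *There are constants $\theta_*\in(0,1)$ and $C_1$ such that every admissible step with $0<\theta^+<\theta\le\theta_*$ and $G^+<G\le1$ satisfies*

$$G^+\ge G\bigl(1+\alpha\sigma-C_1\alpha(G+\theta)\bigr). \tag{13}$$

*If $\mathcal S$ is a single point, such a step also satisfies*

$$G^+\ge G\bigl(1-C_1\alpha\sqrt\theta\,\bigr). \tag{14}$$

*Proof.* Take $\ell,p,p'$ from Property 4.3 with $a=0$, and put $\theta_*=\ell/2$. Then (12) gives $h\le2g$. Dividing (9) by $\theta^+$ gives

$$G^+\ge(1+\alpha\sigma)G+\frac{\alpha}{(1-\alpha)\theta}\bigl(h^+-(1-\alpha)h\bigr). \tag{15}$$

Since $G^+<G$, we must have $h^+<(1-\alpha)h$. Together with $h^+\ge(1-\tau)h$, this shows that $h>0$ and $\alpha<\tau$.

*A face of the solution set.* By (3), the set

$$\mathcal T=\{w\in\mathcal S:\langle w,p'\rangle=0\}=\{w\ge0:\ w-p\in\mathcal M_0,\ \langle w,p\rangle=\langle w,p'\rangle=0\}$$

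is a polyhedron containing $p$. For $w\in\mathcal T$, the vector $w-p$ is orthogonal under $\langle\cdot,\cdot\rangle$ to $\mathcal M$, to $p$, and to $p'$. It is therefore orthogonal to every $\mathcal A_\theta$, and

$$\langle w,v\rangle=h,\qquad\langle w,v^+\rangle=h^+\qquad(w\in\mathcal T). \tag{16}$$

By (12) and (2), we have $\langle v,p\rangle\le2g$, $\langle v,p'\rangle\le\ell G$, and $\operatorname{dist}(v-p,\mathcal M_0)\le C(\sqrt g+\theta)$. Moreover $g\le G$ and $\sqrt g=\sqrt{G\theta}\le G+\theta$. So (F2) yields $\operatorname{dist}(v,\mathcal T)\le C(G+\theta)$. The same bound holds for $v^+$, because $G^+<G$ and $\theta^+<\theta$.

*Summing over its support.* Choose $w^\circ=(x^\circ,z^\circ)\in\mathcal T$ with maximal support. It is nonzero because $h>0$. Let $\pi$ be its smallest positive entry. The sets $I=\{i:x_i^\circ>0\}$ and $J=\{i:z_i^\circ>0\}$ are disjoint. Define

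$$[v,v']=\sum_{i\in I}x_iz_i'+\sum_{i\in J}z_ix_i',\qquad \eta=\pi^{-1}\max\{\operatorname{dist}(v,\mathcal T),\operatorname{dist}(v^+,\mathcal T)\}.$$

Let $v'$ be either $v$ or $v^+$, and let $h'$ be $h$ or $h^+$ accordingly. By (16), $[w,v']=h'$ for all $w\in\mathcal T$. Taking $w=w^\circ$ shows that $\sum_Iz_i'+\sum_Jx_i'\le h'/\pi$. Replacing the first argument by its nearest point in $\mathcal T$, we get

$$\bigl|[v,v']-h'\bigr|\le\eta h',\qquad\bigl|[v^+,v']-h'\bigr|\le\eta h'.$$

Summing (7) over $I\cup J$ gives $[v,v^+]+[v^+,v]\ge(2-\alpha)[v,v]$. Therefore

$$(1+\eta)(h^++h)\ge(2-\alpha)(1-\eta)h .$$

Since $(1-\eta)/(1+\eta)\ge1-2\eta$, it follows that $h^+-(1-\alpha)h\ge-4\eta h\ge-8\eta g$. Substituting in (15),

$$G^+\ge G\Bigl(1+\alpha\sigma-\frac{8\alpha\eta}{1-\tau}\Bigr).$$

The bound $\eta\le C(G+\theta)$ gives (13). If $\mathcal S$ is a single point, then $\mathcal T=\mathcal S$. In that case (11) and $G\le1$ give $\eta\le C\sqrt\theta$, which proves (14). □

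## 6 Global Convergence Theory

**Theorem 6.1.** *Suppose that $\mathcal S\ne\emptyset$, and fix $v^0>0$ and $\tau\in(0,1)$.*

*(a) There is a constant $C$ such that every admissible sequence satisfies*
$$\theta_k\le C\,g_k\bigl(1+\ln^+(1/g_k)\bigr)\qquad\text{for all }k .$$

*(b) For each $\underline\sigma>0$ there is a constant $C$ such that every admissible sequence with all $\sigma_k\ge\underline\sigma$ satisfies $\theta_k\le Cg_k$ for all $k$.*

*(c) If $\mathcal S$ is a single point, there is a constant $C$ such that every admissible sequence satisfies $\theta_k\le Cg_k$ for all $k$.*

*Proof.* Choose $\epsilon_0\in(0,\theta_*]$ with $2C_1\sqrt{\epsilon_0}\le1/2$. For (b), require also $2C_1\epsilon_0\le\underline\sigma$. Put $c_0=\kappa\min\{\epsilon_0,\Gamma(\epsilon_0)\}$, which is positive by Property 5.2.

There is nothing to prove if $\theta_k=0$. Call an index $i\le k$ *small* if $\theta_i<\epsilon_0$ and $G_i<\epsilon_0$. An index that is not small has $G_i\ge c_0/\kappa$. We may therefore assume that $k$ is small.

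Let $j$ be the least index such that $j,\dots,k$ are all small. Then $j\ge1$, and (8) gives $G_j\ge\kappa G_{j-1}\ge c_0$. Each step from $j$ to $k$ either does not decrease $G$ or is covered by Property 5.3.

(a) We use (13) and the inequality $1/(1-s)\le1+2s$ for $0\le s\le1/2$. For $j\le i<k$ they give

$$\frac1{G_{i+1}}\le\frac{1+2C_1\alpha_i\theta_i}{G_i}+2C_1\alpha_i .$$

Now $\sum\alpha_i\theta_i=\sum(\theta_i-\theta_{i+1})\le1$ and $\sum_{i<k}\alpha_i\le\ln(1/\theta_k)$. Hence

$$\frac{\theta_k}{g_k}\le e^{2C_1}\Bigl(\frac1{c_0}+2C_1\ln\frac1{\theta_k}\Bigr).$$

Since $k$ is small, $g_k<\theta_k$, and so $\ln(1/\theta_k)\le\ln^+(1/g_k)$.

(b) At a small index we have $C_1(G+\theta)\le\underline\sigma$, so (13) is incompatible with $G^+<G$. Thus $G_k\ge G_j\ge c_0$.

(c) We have $\sum\alpha_i\sqrt{\theta_i}=\sum(\theta_i-\theta_{i+1})/\sqrt{\theta_i}\le\int_0^1s^{-1/2}ds=2$. Then (14) gives $G_k\ge c_0e^{-4C_1}$. □

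The theorem also describes what a vanishing gap means when there is no solution. The residuals are then reduced as far as they can be.

**Corollary 6.1.** *Do not assume that $\mathcal S\neq\emptyset$. Let $\bar\theta$ be the least $\theta\in[0,1]$ for which $\mathcal A_\theta$ contains a nonnegative point. There is a constant $C$ such that every admissible sequence satisfies*

$$0\le\theta_k-\bar\theta\le C\,g_k\bigl(1+\ln^+(1/g_k)\bigr).$$

*Proof.* The minimum exists by polyhedrality, and $\bar\theta<1$ because $v^0>0$. By (F1), $\mathcal S_{\bar\theta}\ne\emptyset$. The case $\bar\theta=0$ is Theorem 6.1, so let $\bar\theta>0$. Then $\mathcal A_{\bar\theta}$ has no positive point, and hence $\theta_k>\bar\theta$ for all $k$.

Each step is also a Newton step for the problem defined by $\mathcal A_{\bar\theta}$. Its steplength and target for that problem are

$$\alpha'=\frac{\theta-\theta^+}{\theta-\bar\theta}\in[\alpha,1),\qquad t'=\frac{\alpha}{\alpha'}\,t+\Bigl(1-\frac\alpha{\alpha'}\Bigr)XZe\ge0 .$$

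The new residual factors are $(\theta_k-\bar\theta)/(1-\bar\theta)$, and Theorem 6.1(a) applies. □

We can now answer the question of the introduction.

**Theorem 6.2.** *Suppose that $\mathcal S\ne\emptyset$. For every positive start and every choice of $r$, including $r\equiv0$, each inner loop of Algorithm 1 is finite, and*

$$g_k\to0,\qquad\theta_k\to0,\qquad\operatorname{dist}(v^k,\mathcal S)\to0 .$$

*An outer iterate recorded with parameter $\mu\le1/2$ has $g\le(2n+1)\mu$ and $\theta=O(\mu\ln(1/\mu))$. If the ratios of consecutive values of $\mu$ are bounded away from zero, then $\theta=O(\mu)$. In linear programming the same bounds hold for $\operatorname{dist}(v,\mathcal S)$.*

*Proof.* Suppose that some inner loop is infinite. The function $\Phi_\mu$ is bounded below and decreases by at least $10^{-4}\gamma\mu\,\alpha_k$ in each step. So $\sum\alpha_k<\infty$, and the products $x_iz_i$ stay in a compact subset of $(0,\infty)$.

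There are two cases. Either $\theta_k$ stays bounded away from zero, or some iterate $\bar v>0$ belongs to $\mathcal A$. In the first case the iterates are bounded by (10). In the second, the later iterates satisfy $\langle v-\bar v,v-\bar v\rangle\ge0$, that is, $\langle v,\bar v\rangle\le g(v)+g(\bar v)$, and they are again bounded.

The iterates therefore lie in a compact subset of the open positive orthant. The Newton directions are bounded, $\tilde\alpha$ is bounded away from zero, and the Hessian of $\Phi_\mu$ is bounded on the search segments. By (6) and $\delta_\mu>\gamma\mu$, the steplengths accepted in Step 5 are bounded away from zero. This contradicts $\sum\alpha_k<\infty$. Hence every inner loop is finite, and $\mu\to0$.

At an outer iterate, the test in Step 2 gives

$$\|r(v)\|^2+\sum_i\Bigl(x_iz_i+\frac{\mu^2}{x_iz_i}\Bigr)=\delta_\mu(v)+2n\mu\le(2n+1)\mu . \tag{17}$$

In particular, $g\le(2n+1)\mu$. Let $\mu'<\mu$ be the next parameter, and put $\psi(s)=s-1-\ln s$. Up to an additive constant,

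$$\Phi_{\mu'}=\tfrac12\|r\|^2+\mu'\sum_i\psi(x_iz_i/\mu').$$

We have $s/2-\ln2\le\psi(s)\le s+1/s$. By (17), the displayed expression is at most $(2n+1)\mu$ when the next inner loop begins, and it decreases during that loop. Thus $g\le(6n+2)\mu$ throughout the loop, which proves that $g_k\to0$.

Theorem 6.1(a) and Property 4.2 give the remaining limits and the logarithmic bounds. If $\mu'\ge\zeta_0\mu$ at every reduction, then $\sigma_k=n\mu'/g_k\ge\zeta_0/8$ after the first inner loop, and Theorem 6.1(b) applies. □

**Comment 6.1.** For the algorithm of [1], the term $\|Ax-b\|^2$ at an outer iterate is $O(\mu^2\ln^2\mu)$. This is negligible beside the tolerance $\gamma\mu$, and the same estimate holds when the term is removed from the algorithm.

## 7 Examples

All the iterates below are available in closed form.

**Example 7.1 (the order of the bound).** Take a linear program with $b=0$ and $c=0$, and use $t^k=0$. Then $v+\Delta v\in\mathcal M$, so $0=g(v+\Delta v)=\Delta x^T\Delta z$. Hence $g_k=\theta_kg_0$. The linear order in Theorem 6.1 cannot be improved.

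**Example 7.2 (the role of $\tau$).** Minimize $5x_2$ subject to $x_1+x_2=1$, $x\ge0$. The point $x^0=(2/3,1/3)$, $z^0=(1,2)$ lies on the quasicentral path. For $t=0$, the direction is $\Delta x=(2/3,-2/3)$, $\Delta z=(-2,2)$. The step $\alpha=\tau/2$ is admissible and gives

$$\theta_1\ge\tfrac12,\qquad g_1=\tfrac43(1-\tau)(1+\tau/2).$$

So $\theta_k/g_k$ need not be monotone, and the constant in Theorem 6.1 cannot be independent of $\tau$.

**Example 7.3 (a common steplength is needed).** Minimize $x$ subject to $x\ge0$, starting from $(x,z)=(1,2)$ with $t=0$. Then $\Delta x=-x/z$ and $\Delta z=1-z$. With primal steplengths $1/2$ and dual steplengths $2^{-k-2}$, the gap tends to zero while the dual residual stays above $1/2$.

**Example 7.4 (semidefinite programming).** For symmetric $2\times2$ matrices and $R\ge2/(1-\sqrt{1-\tau^2})$, consider

$$\text{minimize } X_{22}-2RX_{12}\quad\text{subject to } X_{11}=1,\ X\succeq0 .$$

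The dual constraints are $Z_{12}=-R$, $Z_{22}=1$, $Z\succeq0$. Both problems are strictly feasible, and the optimal value is $-R^2$. For $\nu>0$, the pairs

$$X=\begin{pmatrix}1&\xi\\ \xi&\xi^2+\nu\end{pmatrix},\qquad Z=\begin{pmatrix}\xi^2+\nu&-\xi\\-\xi&1\end{pmatrix}$$

are primal feasible and satisfy $XZ=\nu I$. They lie on the matrix version of the quasicentral path.

Put $d=R-\xi$ and $f=2\xi d+\mu-\nu$. The matrices

$$\Delta X=\begin{pmatrix}0&d\\ d&f\end{pmatrix},\qquad \Delta Z=\begin{pmatrix}f&-d\\-d&0\end{pmatrix}$$

satisfy the linear constraints of the Newton system and the equation $\Delta X\,Z+X\,\Delta Z=\mu I-XZ$. They therefore solve each of the usual symmetrized Newton systems. A step of length $\alpha$ stays in the same family, with

$$\xi^+=\xi+\alpha d,\qquad\nu^+=\nu-\alpha(\nu-\mu)-\alpha^2d^2 .$$

Start at $X=Z=I$ and choose any targets $0\le\mu_k\le\nu_k$. Take $\alpha=\tau\hat\alpha$, where $\hat\alpha$ is the step to the boundary, that is, the positive root of $\nu^+=0$. Then $\hat\alpha d\le\sqrt\nu$ and

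$$\nu^+=(1-\tau^2)\nu-\tau(1-\tau)\hat\alpha(\nu-\mu)\le(1-\tau^2)\nu .$$

By induction, $\xi_k\le\sum_j(1-\tau^2)^{j/2}\le R/2$ and $\hat\alpha_k\le2/R\le1$. The iterates are perfectly centered, they satisfy the matrix form of (5), and their gap tends to zero geometrically. Nevertheless, the dual residual $d$ stays at least $R/2$, and the objective stays above $-3R^2/4$.

The tests of Algorithm 1 do not prevent this. Their matrix versions reduce here to $\Phi_\mu=2(\nu-\mu\ln\nu)$ and $\delta_\mu=2(\nu-\mu)^2/\nu$. Take $\tau\ge3/4$ and $\mu_k=(1-\tau^2)\nu_k$. Before each step, $\delta_\mu=2\tau^4\nu>\mu$. After it, $\nu^+/\mu=1-O(1/R)$. The merit function decreases by at least a fixed multiple of $\mu$, while Step 5 demands only $O(\mu/R)$. For large $R$, every step is thus accepted at once and ends its inner loop.

Failures of other kinds are known for feasible affine scaling in semidefinite programming [13] and for interior methods in nonconvex programming [14].

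## 8 Conclusions

On solvable monotone linear complementarity problems, the gap controls the residuals of every Newton iteration with nonnegative targets, a common steplength, and a fixed fraction to the boundary. The quasicentral path can therefore be relaxed to the single condition $XZe=\mu e$, and the convergence theory of [1] needs neither bounded iterates nor a normalized start. Example 7.4 shows that this does not carry over to the semidefinite cone.

Three points remain open. We do not know whether the logarithm in Theorem 6.1(a) is necessary. We have no useful explicit bound on $C$, so the theorem does not supply a numerical stopping tolerance. Finally, second-order correctors can produce negative targets and are not covered by our analysis.
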